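\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\vd}{\mathbf d}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\vu}{\mathbf u}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\tf}{tf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
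\newtheorem{observation}{Observation}[section]

\title{On the cp-rank of planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For wheels, and for many outerplanar graphs, the largest cp-rank of a completely positive matrix with the given graph is known to be the size of a largest triangle free subgraph. For planar graphs on $n$ vertices such a formula would give the bound $2n-4$. We show that this bound fails, and that for every $n\ge7$ the maximum cp-rank of an $n\times n$ completely positive matrix with a planar graph is exactly $\lfloor(9n-23)/4\rfloor$. We also find the cp-rank of every $K_4$-free maximal planar graph. It depends only on $n$ and on the number of $4$-connected pieces that have a vertex of odd degree.
\end{abstract}

\section{Introduction}

A real symmetric matrix $A$ is called \emph{completely positive} when it can be written as
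\begin{equation}\label{eq:dec}
A=\sum_{i=1}^p\vb_i\vb_i^T,\qquad \vb_i\ge0.
\end{equation}
We call (\ref{eq:dec}) a \emph{cp-decomposition}. The least possible $p$ is the \emph{cp-rank}, $\cpr(A)$. The graph $G(A)$ has an edge $ij$ for each nonzero off-diagonal entry $a_{ij}$. For a graph $G$, let $\cpr(G)$ be the largest cp-rank of a completely positive matrix with graph $G$, and let $\tf(G)$ be the largest number of edges in a triangle free subgraph of $G$.

Drew, Johnson and Loewy \cite{DJL} showed that a connected triangle free graph which is not a tree has cp-rank equal to its number of edges. They conjectured that $\cpr(K_n)=\tf(K_n)=\lfloor n^2/4\rfloor$ for $n\ge4$. This is true for $n=5$ \cite{LT,SBJS} and false for $n\ge7$ \cite{BSU1,BSU2}; in fact $\cpr(K_n)=n^2/2+O(n)$ \cite{Lavi}.

For sparse graphs the equality $\cpr(G)=\tf(G)$ has fared better. Shaked-Monderer \cite{S1} asked when it holds, and proved it for wheels and for connected outerplanar graphs with $\tf(G)\ge n$. In her work on the conjecture for order $6$ \cite{S2}, both results are applied to graphs built from the minimal zeros of a copositive matrix. By a theorem of Loewy and Tam \cite{LT}, the equality also holds for $K_5$ with an edge removed.

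All these graphs are planar, which leads to the question studied here: how large can the cp-rank of a planar graph be? The graph $K_{2,n-2}$ has cp-rank $2n-4$, and this would be the answer if the equality extended to maximal planar graphs. In the other direction, Carath\'eodory's theorem gives $\cpr(G)\le n+|E(G)|\le4n-6$. We know of no earlier treatment of planar graphs in general. Our answer is:

\begin{theorem}\label{thm:max}
For every $n\ge7$, the maximum cp-rank of an $n\times n$ completely positive matrix whose graph is planar is
\[\left\lfloor\frac{9n-23}{4}\right\rfloor .\]
For $n=4,5,6$ the maximum is $2n-4$.
\end{theorem}

This follows from a result on individual graphs. Cutting a maximal planar graph $G$ along all its separating triangles produces its \emph{pieces}, each of which is either $K_4$ or a $4$-connected maximal planar graph. We call a $4$-connected piece \emph{odd} if one of its vertices has odd degree in the piece, and \emph{even} otherwise. Let $\nu(G)$ be the number of odd pieces.

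\begin{theorem}\label{thm:formula}
Let $G$ be a maximal planar graph on $n\ge4$ vertices. Then
\[2n-4\le\cpr(G)\le 2n-5+\max(1,\nu(G)).\]
If $G$ does not contain $K_4$, the second inequality is an equality.
\end{theorem}

Thus the excess over $\tf(G)=2n-4$ comes from triangles which are not faces. When there are no such triangles, there is no excess on any surface.

\begin{theorem}\label{thm:surface}
Let $G$ be the graph of an $n$-vertex triangulation of a connected closed surface with Euler characteristic $\chi$. If every triangle of $G$ is a face, then $\cpr(G)=\tf(G)=2n-2\chi$.
\end{theorem}

The upper bounds use the device of \cite{S2}: the matrix is written as $WXW^T$, and $\cpr(X)$ is bounded through a graph on the columns of $W$. In \cite{S2} this is done on the boundary of the completely positive cone. Here the main work is to move an arbitrary matrix to a suitable part of the boundary, and to charge the cost of doing so to the faces of a triangulation. One lemma uses Hildebrand's description of copositive matrices by angles \cite{H}. The lower bound applies the method of finitely many zeros of Bomze, Schachinger and Ullrich \cite{BSU1,BSU2} to a quadratic form of Motzkin--Straus type \cite{MS}. As in \cite{Lavi}, it comes down to the rank of a triangle--edge incidence matrix.

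Section 2 collects the facts that we need, and the three theorems are proved in Section 3.

\section{Preliminaries}

\subsection{Notation and terminology}

Vectors and matrices are indexed by the vertices of a graph, and $\ve_i$ is the unit vector of the vertex $i$. Edges and triangles are identified with their vertex sets, and written $ij$ and $ijk$. The characteristic vector of a set $\sigma$ is $\one_\sigma$, and $A[\sigma]$ is the principal submatrix on $\sigma$. A vector \emph{meets} a set if its support intersects that set. We use the inner product $\langle A,B\rangle=\trace(AB)$, and put $\cpr(0)=0$. The supports of the vectors in (\ref{eq:dec}) are cliques of $G(A)$.

We write $\cp(\sigma)$ for the cone of completely positive matrices that vanish outside $\sigma\times\sigma$. The vectors in (\ref{eq:dec}) have norm at most $\sqrt{\trace A}$. It follows that a finite sum of cones $\cp(\sigma)$ is closed, and that so is the set of all $Z+Y$ with $Z\in\cp(\sigma)$ and $\cpr(Y)\le k$. For the same reason, all the maxima and minima below are attained.

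\subsection{Completely positive and copositive matrices}

The first proposition is classical, see \cite{BS}. The second is from \cite{S1}.

\begin{proposition}\label{pro:small}
A nonnegative positive semidefinite matrix of order $n\le4$ is completely positive, with cp-rank at most $n$. A completely positive matrix of rank at most $2$ has cp-rank equal to its rank.
\end{proposition}

\begin{proposition}\label{pro:sub}
If $G'$ is a subgraph of $G$, then $\cpr(G')\le\cpr(G)$. If $G$ is connected, then $\cpr(G)\ge\tf(G)$.
\end{proposition}

Proposition \ref{pro:small} has the following immediate consequence.

\begin{observation}\label{ob:range}
Let $Y$ be completely positive of order at most $4$, and let $\vx$ be a real vector in the range of $Y$. Suppose that $x_ix_j\le0$ whenever $i\ne j$ and $Y_{ij}=0$. Then $Y-\eps\vx\vx^T$ is completely positive for all small $\eps>0$.
\end{observation}

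We will often use the identity
\begin{equation}\label{eq:par}
(\vc+\vy)(\vc+\vy)^T+(\vc-\vy)(\vc-\vy)^T=2\vc\vc^T+2\vy\vy^T .
\end{equation}
It shows that if $\vc\ge0$ has support $\sigma$, then $\vc\vc^T+\vy\vy^T\in\cp(\sigma)$ for every sufficiently small real vector $\vy$ supported in $\sigma$.

A symmetric matrix $M$ is \emph{copositive} when $\vx^TM\vx\ge0$ for all $\vx\ge0$. A nonzero $\vx\ge0$ with $\vx^TM\vx=0$ is a \emph{zero} of $M$. The next fact goes back to \cite{D}.

\begin{proposition}\label{pro:zero}
If $\vx$ is a zero of a copositive matrix $M$ and $\sigma=\supp\vx$, then $M[\sigma]$ is positive semidefinite and annihilates the restriction of $\vx$ to $\sigma$.
\end{proposition}

\subsection{Triangulations}

By a \emph{triangulation} we mean a simplicial triangulation of a connected closed surface. Each edge lies in two faces, and the faces at a vertex form a cycle of length at least $3$. Hence the dual graph is connected, cubic and bridgeless, and it stays connected when one face is deleted.

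By Petersen's theorem the dual graph has a perfect matching. Deleting the corresponding edges from a triangulation with $f$ faces leaves $f$ edges, two in each face. No triangle free subgraph has more. So $\tf=f$ if all triangles are faces. On the sphere the remaining graph is a quadrangulation, hence bipartite, and so $\tf=f$ always.

The maximal planar graphs on $n\ge4$ vertices are the triangulations of the sphere, and they have $2n-4$ faces. A triangle which is not a face is \emph{separating}. The pieces are glued along the separating triangles in the pattern of a tree, and each clique lies in a piece. If $n\ge5$, every $4$-clique contains a separating triangle. A $4$-connected piece is even if and only if its dual graph is bipartite.

If the pieces have $n_1,\dots,n_k$ vertices, then $n-3=\sum_i(n_i-3)$. The only $4$-connected maximal planar graph on at most six vertices is the octahedron, which is even. Therefore
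\begin{equation}\label{eq:nu}
\nu(G)\le\left\lfloor\frac{n-3}{4}\right\rfloor .
\end{equation}

\section{Proof of the main results}

We begin with two lemmas on matrices. The first is a form of the bound of \cite{DJL}, and we include a short proof.

\begin{lemma}\label{lem:edges}
Let $\Gamma$ be a graph, $\tau$ of whose components are trees. Let $X$ have a cp-decomposition in which each support is a vertex or an edge of $\Gamma$. Then $\cpr(X)\le|E(\Gamma)|+\tau$.
\end{lemma}

\begin{proof}
Add one loop to each tree component, and orient the edges so that every vertex is the tail of an edge or a loop. Write $X=\sum_eX_e$ with $X_e\in\cp(e)$, where $e$ runs over edges and loops. Do this so as to maximize the sum, over all $e$, of the diagonal entry of $X_e$ at the tail of $e$. If some $X_e$ had rank $2$ and $j$ were the head of $e$, we could move a small multiple of $\ve_j\ve_j^T$ from $X_e$ to an edge or loop with tail $j$. This would increase the sum. So each $X_e$ has rank at most $1$.
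\end{proof}

\begin{lemma}\label{lem:cap}
Let $Y$ be a $4\times4$ completely positive matrix such that every cp-decomposition of $Y$ has at least three vectors meeting $\{4\}$. If $Y$ is singular, then $\cpr(Y)=3$, and the nullspace of $Y$ is spanned by a vector $\vz$ with $z_1,z_2,z_3>0$.

Consequently, whether or not $Y$ is singular, for distinct $i,j\le3$ and $\eps>0$ the matrix $Y+\eps\ve_i\ve_i^T$ is nonsingular, and the range of $Y$ contains a vector $\vy$ with support $ij$ and $y_iy_j<0$.
\end{lemma}

\begin{proof}
Choose $Z\in\cp(123)$ of maximum trace such that $B=Y-Z$ is completely positive. Then $\cpr(B)\ge3$, so $\rank B\ge3$. By Observation \ref{ob:range} and the choice of $Z$, none of $\ve_1,\ve_2,\ve_3$ is in the range of $B$. Thus the nullspace of $B$ is spanned by a vector $\vz$ with $z_1z_2z_3\ne0$. In particular, the diagonal of $B$ is positive.

Suppose that $z_1,z_2,z_3$ do not have the same sign, say $z_1,z_2>0>z_3$. For $i=1,2$ the nonnegative vector $z_i\ve_3-z_3\ve_i$ is in the range of $B$, so $B_{i3}=0$, again by the choice of $Z$. The third row of $B\vz=0$ now gives $z_4>0$. But then $(B\vz)_1>0$, a contradiction. So we may assume that $z_1,z_2,z_3>0$, and then $z_4<0$.

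If $Z\ne0$, then $\vz^TZ\vz>0$ and $Y$ is nonsingular. If $Z=0$, each vector in a cp-decomposition of $Y$ is orthogonal to $\vz$. It is therefore a nonnegative combination of the three nonnegative vectors $\ve_i/z_i-\ve_4/z_4$, $i\le3$. Hence $Y=WXW^T$, where $W\ge0$ and $X$ is completely positive of order $3$, and $\cpr(Y)\le3$.
\end{proof}

\subsection{Triangulations with caps}

Let $P$ be a triangulation in which $q\ge0$ faces are designated as \emph{capped}. Each capped face $F$ is given a new index $v_F$, its \emph{apex}, and $F\cup\{v_F\}$ is its \emph{cap}. Apexes are not counted as vertices of $P$. A vertex, edge or face of $P$ is \emph{free} if it contains no edge of a capped face. Let
\[\cC=\sum_{\sigma\ \text{free or a cap}}\cp(\sigma).\]
Sometimes we designate one uncapped face $H$ as a \emph{hole}. This means that $H$ is declared not to be free, while its vertices and edges keep their status. The resulting cone is denoted by $\cC_H$.

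Let $\cK$ be $\cC$ or $\cC_H$, and let $A\in\cK$. We say that $A$ is \emph{reduced} if in every cp-decomposition of $A$ each apex is met by at least three vectors. In that case Lemma \ref{lem:cap} applies to every $Y\in\cp(F\cup\{v_F\})$ for which $A-Y$ is completely positive with a zero row at $v_F$. The following terms all refer to $A$ and $\cK$.

\begin{itemize}
\item A real vector $\vy$ is \emph{removable} if $A-\eps\vy\vy^T\in\cK$ for some, and hence for all small, $\eps>0$.
\item A vertex, edge or face is \emph{active} if it is free and is the support of a nonnegative removable vector. Otherwise it is \emph{inactive}.
\item An edge is \emph{thin} if it is active and its ends are inactive.
\item An edge is \emph{stiff} if it is free and no nonzero removable vector is supported in it.
\item A face is \emph{saturated} if it is active or has two thin edges.
\end{itemize}

By convexity, if $\vy_1,\dots,\vy_k$ are removable, then $A-\eps\sum_i\vy_i\vy_i^T\in\cK$ for small $\eps$. Suppose that $\vb\ge0$ has free support and $A'=A-\vb\vb^T\in\cK$. Then a set which is inactive for $A$ is inactive for $A'$, and $A'$ is reduced if $A$ is.

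\begin{lemma}\label{lem:local}
Let $A\in\cK$ be reduced.
\begin{itemize}
\item[\rm(a)] If $\sigma$ is active, the removable vectors supported in $\sigma$ form a linear space $L_\sigma$. In particular, an active edge or face cannot have exactly one inactive vertex.
\item[\rm(b)] Let $F=ijk$ be a free face whose edges $ik$ and $jk$ are thin. Then $ij$ is neither active nor stiff. If the second face containing $ij$ is active, then so is $F$.
\item[\rm(c)] If one vertex of a capped face is active, then all three are.
\item[\rm(d)] If a saturated face other than the hole has a stiff edge, then all its edges are stiff.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\vc\ge0$ be removable with support $\sigma$, and let $\vx,\vy$ be removable and supported in $\sigma$. Put $N=\vc\vc^T+\eta(\vx\vx^T+\vy\vy^T)$, with $\eta>0$ so small that $N[\sigma]$ is entrywise positive. Then $A-\eps N\in\cK$ for small $\eps$. If $\vz$ is a linear combination of $\vx$ and $\vy$, then $N-\delta\vz\vz^T\in\cp(\sigma)$ for small $\delta>0$, by Observation \ref{ob:range}. So $\vz$ is removable.

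(b) Take nonnegative removable vectors $\vu,\vw$ with supports $ik,jk$ and with $u_k=w_k$. Then $\vy=\vu-\vw$ has support $ij$ and $y_iy_j<0$, and
\[2\vu\vu^T+2\vw\vw^T=(\vu+\vw)(\vu+\vw)^T+\vy\vy^T.\]
As $F$ is free, $\vy$ is removable, and $ij$ is not stiff. If $ij$ were active, $L_{ij}$ would have dimension $2$ and $i$ would be active, which it is not. Now let $\vc\ge0$ be a removable vector whose support is the second face containing $ij$. Scale it so that $\vc\pm\vy\ge0$. By (\ref{eq:par}), $\vc\vc^T+\vy\vy^T\in\cK$. Since $A-\eps(2\vu\vu^T+2\vw\vw^T+\vc\vc^T)\in\cK$ for small $\eps$, the vector $\vu+\vw$ is removable.

(c) Let $i$ be an active vertex of the capped face $F$. Write $A-\eps\ve_i\ve_i^T$ as a sum according to the definition of $\cK$, and let $Y$ be the summand belonging to the cap of $F$. By Lemma \ref{lem:cap}, $Y+\eps\ve_i\ve_i^T$ has rank $4$. By Observation \ref{ob:range}, $\ve_j$ is removable for each $j\in F$.

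(d) Let $F=ijk$ with $ij$ stiff. If $F$ had two thin edges, they would be $ik$ and $jk$, and $F$ would be free, contrary to (b). So $F$ is active. No nonzero vector of $L_F$ vanishes at $k$, so $L_F$ is spanned by one vector, which has support $F$. Hence all edges of $F$ are stiff.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:count}
Let $A\in\cK$ be reduced. Suppose that some vertex of $P$ is inactive, and that the hole, if there is one, has an inactive edge. Let $\cF$ be a set of uncapped faces which includes every uncapped face that contains an active set. Then
\[\cpr(A)\le3q+|\cF| .\]
If equality holds, every face in $\cF$ is saturated.
\end{lemma}

\begin{proof}
We first decrease the diagonal of $A$ in steps. Call a face \emph{mixed} if exactly two of its vertices are active. Suppose that the subgraph induced on the active vertices has a component with at least three vertices. Since some vertex is inactive, a vertex $v$ of this component has an inactive neighbour. The cycle of neighbours of $v$ then has both active and inactive vertices, so there are at least two mixed faces at $v$. We \emph{mark} two of them, and subtract the largest multiple of $\ve_v\ve_v^T$ that leaves the matrix in $\cK$. This makes $v$ inactive. After $s\ge0$ such steps we reach a matrix $A^*$ for which all the components have at most two vertices.

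By Lemma \ref{lem:local}(a),(c), a face which is mixed at some stage is uncapped. From that stage on, the face and the two edges at its inactive vertex are inactive. A marked face is left with at most one active vertex, so no face is marked twice.

\medskip\noindent{\bf A decomposition of $A^*$.}
In this part and the next, ``active'' and ``thin'' refer to $A^*$. No face has three active vertices. Hence a capped face has no active vertex, and an active face $F$ has at most one. In particular $\dim L_F\le2$, and every active edge of $F$ is thin.

Define a graph $\Gamma$ whose vertices are the active vertices and the thin edges of $P$. Each of them is the support of a nonnegative removable vector, which is unique up to a scalar. Let these vectors be the columns of $W$. The edges of $\Gamma$ are of two kinds. First, two active vertices are joined if they are adjacent in $P$. Second, let $F$ be an active face with $\dim L_F=2$. The cone of nonnegative vectors in $L_F$ has two extreme rays. Their supports are proper subsets of $F$, hence vertices of $\Gamma$, and we join them. Note that if an active face $F$ contains a vertex $x$ of $\Gamma$, then $\dim L_F=2$ and $x$ is one of these two supports.

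Write $A^*$ as a sum according to the definition of $\cK$. The summand of each cap has rank less than $4$, since the vertices of the capped face are inactive. By Lemma \ref{lem:cap} these summands need $3q$ vectors in all. Decompose the other summands into nonnegative vectors; these are removable and have free supports. The vectors whose support is a given face $F$ with $\dim L_F=1$ are proportional, and can be replaced by one vector. Each remaining vector is $W\vx$, where $\vx\ge0$ and $\supp\vx$ is a vertex or an edge of $\Gamma$. Together they contribute $WXW^T$, with $X$ as in Lemma \ref{lem:edges}.

Let $a$ be the number of active faces, $p$ the number of edges of $P$ with two active ends, and $d(x)$ the degree in $\Gamma$. The sum of $1-d(x)/2$ over the vertices of a tree is $1$. Lemma \ref{lem:edges} therefore gives
\begin{equation}\label{eq:charge}
\cpr(A)-3q\le s+a+p+\sum_{x\in V(\Gamma),\ d(x)\le1}\left(1-\frac{d(x)}2\right).
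\end{equation}

\noindent{\bf Charging the faces.}
We distribute the right hand side of (\ref{eq:charge}) among the faces.
\begin{itemize}
\item Each step gives $\frac12$ to each of the two faces that it marks.
\item Each active face gives $1$ to itself.
\item Each edge with two active ends gives $\frac12$ to each of its two faces.
\item Each $x\in V(\Gamma)$ with $d(x)\le1$ divides $1-d(x)/2$ equally among the inactive faces containing $x$.
\end{itemize}
If $x$ is a thin edge, $d(x)$ is the number of active faces containing it, so $x$ gives $\frac12$ to each inactive face containing it. If $x$ is an active vertex with $d(x)\le1$, it lies in at least $3-d(x)$ inactive faces and gives at most $\frac13$ to each. If in addition it has an active neighbour, then all its faces are inactive, and it gives at most $\frac16$ to each.

Only faces of $\cF$ are charged. An active face receives exactly $1$. An inactive unmarked face receives at most $\frac12+\frac26$ if it has two active vertices, and at most $\frac12+\frac13$ if it has one. If it has none, it receives half the number of its thin edges. This number is at most $2$: for a free face by Lemma \ref{lem:local}(b), for the hole by assumption, and for any other face because one of its edges is not free. Finally, consider a face $uvv'$ which was marked in the step at $v$, with $u$ inactive at that time. It receives $\frac12$ from that step. It receives another $\frac12$ if $vv'$ is thin, and otherwise at most another $\frac13$.

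So no face receives more than $1$, and the inequality is proved. A face that receives $1$ is either saturated for $A^*$, or is a marked face $uvv'$ as above with $vv'$ thin.

\medskip\noindent{\bf The case of equality.}
Now every face of $\cF$ receives $1$, and it suffices to show that $s=0$. Suppose that there is a first step, at $v$, and let ``mixed'' refer to $A$. A mixed face belongs to $\cF$ and is not saturated for $A^*$. So it gets marked, necessarily while both of its active vertices are still active, and the edge joining these two vertices is thin for $A^*$.

Let $uvv'$ be marked in the first step, with $u$ inactive. The edge $vv'$ is active at every stage. By Lemma \ref{lem:local}(a), $v'$ becomes inactive together with $v$. Hence every mixed face containing $v$ or $v'$ is one of the two faces marked in the first step. There are at least two mixed faces at $v'$, since its neighbours include $u$ and $v$. So the mixed faces at $v$ or $v'$ are exactly the two faces containing $vv'$. Any further active neighbour of $v$ or of $v'$ would produce another mixed face at that vertex. Thus $\{v,v'\}$ is a component of the subgraph induced on the active vertices, contrary to the choice of $v$.
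\end{proof}

Subtracting a multiple of some $\ve_v\ve_v^T$ always produces an inactive vertex, but it costs one more vector. A more careful choice of the first vector avoids this loss.

\begin{lemma}\label{lem:closed}
Let $P$ have $q$ capped faces and $f$ uncapped faces. Then $\cpr(A)\le3q+f$ for every reduced $A\in\cC$.
\end{lemma}

\begin{proof}
{\bf Case 1: $f=0$.}
Here $A=\sum_FY_F$ with $Y_F\in\cp(F\cup\{v_F\})$. Fix a face $H$ and a vertex $1\in H$, and choose the summands so that $(Y_H)_{11}$ is maximal. Suppose that some $Y_F$ has rank $4$. If $F'$ is adjacent to $F$, choose $j\in F\cap F'$ with $j\ne1$, and move a small multiple of $\ve_j\ve_j^T$ from $Y_F$ to $Y_{F'}$. By Lemma \ref{lem:cap} the new $Y_{F'}$ has rank $4$, and $(Y_H)_{11}$ is unchanged. Repeating this, we may assume that $1\in F\ne H$. But then a multiple of $\ve_1\ve_1^T$ can be moved from $Y_F$ to $Y_H$, a contradiction. So each $Y_F$ has rank less than $4$, and has cp-rank $3$ by Lemma \ref{lem:cap}.

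\medskip\noindent{\bf Case 2: $A\in\cC_H$ for some uncapped face $H=123$.}
We work with $\cK=\cC_H$. Consider the vectors $\vb\ge0$ whose support is empty or is a free subset of $12$ or of $13$, and for which $A'=A-\vb\vb^T\in\cC_H$. Choose one with $b_1$ maximal, taking $\vb=0$ if the maximum is $0$. We may assume that $\supp\vb\subseteq12$.

Suppose that $\vy$ is removable for $A'$, is supported in $12$ and has $y_1\ne0$. Suppose also that either $\vy$ is nonnegative with free support, or $\supp\vb=12$. For small $\eps$ the matrix $N=\vb\vb^T+\eps\vy\vy^T$ is then nonnegative. So
\[N=\tilde\vb\tilde\vb^T+t\ve_2\ve_2^T,\qquad\text{where }\ \tilde\vb=N\ve_1/\sqrt{N_{11}},\quad t\ge0.\]
The vector $\tilde\vb$ is nonnegative with free support, $A-\tilde\vb\tilde\vb^T\in\cC_H$, and $\tilde b_1>b_1$. Hence there is no such $\vy$.

It follows that the vertex $1$ and the edge $12$ are inactive for $A'$. By Lemma \ref{lem:count}, either $\cpr(A')\le3q+f-1$ and we are done, or all uncapped faces are saturated for $A'$. Assume the latter. As the hole is inactive, its edges $13$ and $23$ are thin. If $\supp\vb\subseteq\{1\}$, the argument above would also show that $13$ is inactive. So $\supp\vb=12$. Since the vertex $2$ is inactive, the argument above now shows that $12$ is stiff.

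Go around the vertex $1$ from the edge $12$ to the edge $13$, through the faces other than $H$. A face with a stiff edge is uncapped, hence saturated, so Lemma \ref{lem:local}(d) applies to each of these faces in turn. Thus $13$ is stiff, although it is thin. This is a contradiction.

\medskip\noindent{\bf Case 3: neither of the above.}
If both $q$ and $f$ were positive, some uncapped face $H$ would be adjacent to a capped face, and then $\cC_H=\cC$. So $q=0$. Fix a face $F=123$, and choose $\vb\ge0$ supported in $F$, with $A'=A-\vb\vb^T\in\cC$ and $b_1$ maximal.

The vertex $1$ is inactive for $A'$. Indeed, with $\lambda=b_1/\sqrt{b_1^2+\eps}$ we have $\vb\vb^T+\eps\ve_1\ve_1^T=\tilde\vb\tilde\vb^T+\vd\vd^T$, where
\[\tilde\vb=\sqrt{b_1^2+\eps}\;\ve_1+\lambda(b_2\ve_2+b_3\ve_3),\qquad \vd=\sqrt{1-\lambda^2}\,(b_2\ve_2+b_3\ve_3).\]
The face $F$ is inactive as well. Otherwise $A'-\vc\vc^T\in\cC$ for some $\vc\ge0$ with support $F$. For small $\varphi>0$ we could then replace $\vb,\vc$ by the nonnegative vectors $\vb\cos\varphi+\vc\sin\varphi$ and $\vc\cos\varphi-\vb\sin\varphi$, which increases $b_1$.

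If $F$ is not saturated for $A'$, Lemma \ref{lem:count} gives $\cpr(A)\le1+(f-1)$. Otherwise $F$ has two thin edges. By Lemma \ref{lem:local}(b), the face $H$ across its third edge is inactive. Then $A'\in\cC_H$, and so $A\in\cC_H$, which we excluded.
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:surface}.}
The number of faces is $f=2n-2\chi$, and $\cpr(G)\ge\tf(G)=f$. If $G$ contains $K_4$, its four triangles are faces, so $G=K_4$ and Proposition \ref{pro:small} applies. Otherwise every clique is contained in a face, and Lemma \ref{lem:closed} with $q=0$ gives $\cpr(G)\le f$.\hfill$\square$

\subsection{Maximal planar graphs}

The distinction between odd and even pieces enters through the next lemma.

\begin{lemma}\label{lem:piece}
Let $P$ be a $4$-connected maximal planar graph on $m+3$ vertices, and let $\Delta$ be one of its faces. Let $Y$ be completely positive with $G(Y)\subseteq P$. Then $Y=Z+Y'$, where $Z\in\cp(\Delta)$, $Y'$ is completely positive, and $\cpr(Y')\le2m+1$. If $P$ is even, this can be done with $\cpr(Y')\le2m$.
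\end{lemma}

\begin{proof}
We use the cone $\cC$ of $P$, without caps. It contains $Y$, and it has nonempty interior in the space of symmetric matrices with graph contained in $P$. The set of matrices having the required representation is closed, so we may assume that $Y$ is in this interior.

Choose $Z\in\cp(\Delta)$ of maximum trace $t$ such that $Y'=Y-Z\in\cC$. Then $t>0$, and $\Delta$ contains no set which is active for $Y'$. Apply Lemma \ref{lem:count}, with $\cF$ the set of the $2m+1$ other faces. It gives $\cpr(Y')\le2m+1$. Suppose now that $P$ is even and equality holds, so that all faces in $\cF$ are saturated. We derive a contradiction.

The cone $\cC$ is disjoint from the convex set $\{Y-Z'\mid Z'\in\cp(\Delta),\ \trace Z'>t\}$. Separating them, we get a nonzero symmetric $M$ with $G(M)\subseteq P$, such that $\langle M,\cdot\rangle$ is nonnegative on $\cC$ and nonpositive on the closure of the second set. So $M[F]$ is copositive for each face $F$, and $\langle M,Y'\rangle=0$. Moreover, $\langle M,Z'\rangle\ge\langle M,Y\rangle>0$ for each $Z'\in\cp(\Delta)$ of trace $t$. Hence $M[\Delta]$ has no zero. On the other hand, every nonnegative removable vector $\vc$ supported in a face satisfies $\vc^TM\vc=0$.

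After a congruence by a positive diagonal matrix, each $M_{ii}$ is $0$ or $1$. By Proposition \ref{pro:zero}, each face $F=ijk$ in $\cF$ is, with a suitable labelling, of one of two types.
\begin{itemize}
\item[(i)] $M[F]$ has a positive zero $\vc$. Then it is the Gram matrix of vectors $\vg_i,\vg_j,\vg_k$ with $c_i\vg_i+c_j\vg_j+c_k\vg_k=0$.
\item[(ii)] $M[F]$ has zeros with supports $ik$ and $jk$. Then its three diagonal entries are equal. If they are $1$, then $M_{ik}=M_{jk}=-1$, and evaluating the quadratic form at $\ve_i+\ve_j+2\ve_k$ gives $M_{ij}\ge1$.
\end{itemize}
In both types, if two diagonal entries vanish, so does the third. This would spread from face to face and reach the vertices of $\Delta$, which is impossible. So each face in $\cF$ has at most one zero diagonal entry.

Assign an angle $\theta_{ij}\in[0,\pi]$ to each edge. If $M_{ii}=M_{jj}=1$, let $\cos\theta_{ij}=-\min(1,M_{ij})$. Otherwise let $\theta_{ij}=\pi/2$. We claim that the three angles of each face in $\cF$ add up to $\pi$. In type (ii) they are $0,0,\pi$. In type (i) with a zero diagonal entry, the two nonzero Gram vectors are opposite, and the angles are $\pi/2,\pi/2,0$. In type (i) with unit diagonal, they are the angles of the possibly degenerate triangle with sides $c_i\vg_i,c_j\vg_j,c_k\vg_k$.

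As $P$ is even, its faces split into two classes so that each edge lies in one face of each class. The classes have the same number of faces and the same total angle. Hence the angles of $\Delta=ijk$ also add up to $\pi$. If one of them, say $\theta_{ij}$, is $0$, then $\ve_i+\ve_j$ is a zero of $M[\Delta]$. Otherwise they are the angles of a proper triangle, and
$\sin\theta_{jk}\,\ve_i+\sin\theta_{ik}\,\ve_j+\sin\theta_{ij}\,\ve_k$
is a zero of $M[\Delta]$. Either way we have a contradiction.
\end{proof}

The same distinction governs the lower bound.

\begin{lemma}\label{lem:lower}
If $G$ is a $K_4$-free maximal planar graph on $n\ge4$ vertices, then $\cpr(G)\ge2n-5+\nu(G)$.
\end{lemma}

\begin{proof}
Let $\rho(G)$ be the dimension of the span of the matrices $\one_F\one_F^T$, where $F$ runs over all triangles of $G$, separating or not. Choose a positive combination $A$ of all these matrices which is not in the span of fewer than $\rho(G)$ of them. Then $G(A)=G$.

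Let $M=3I-J$, where $J$ is the matrix of ones. Then $\langle M,A\rangle=0$. A nonzero vector $\vb$ in a cp-decomposition of $A$ is supported on a clique, which has at most three vertices. Thus
\[\vb^TM\vb=3\sum_ib_i^2-\Big(\sum_ib_i\Big)^2\ge0,\]
with equality only if $\vb$ is a multiple of some $\one_F$. Equality must hold for every $\vb$ in the decomposition, so $\cpr(A)\ge\rho(G)$.

We can build $G$ from a single triangle, for which $\rho=1$, by gluing on one piece at a time. Suppose that a piece with $m+3$ vertices is glued on along its face $\Delta$. It suffices to show that $\rho$ increases by at least $2m$, and by at least $2m+1$ if the piece is odd. The old triangles contain no new edges. The incidence matrix of the $2m+1$ new triangles and the new edges is the unsigned vertex--edge incidence matrix of a connected graph $D$, the dual of the piece with $\Delta$ deleted. Its rank is $2m$ if $D$ is bipartite and $2m+1$ otherwise.

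It remains to see that if $D$ is bipartite, then the piece is even. Let its two classes have $a_1$ and $a_2$ faces, and let these faces contain $k_1$ and $k_2$ edges of $\Delta$. Counting the new edges gives $3a_1-k_1=3a_2-k_2$. Since $k_1+k_2=3$, one of $k_1,k_2$ is $0$. So the bipartition extends to the whole dual graph.
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:formula}.}
Put $\beta(G)=2n-5+\max(1,\nu(G))$. In view of Lemma \ref{lem:lower} and the inequality $\cpr(G)\ge\tf(G)=2n-4$, we need only prove that $\cpr(G)\le\beta(G)$. We use induction on $n$. The case $n=4$ is in Proposition \ref{pro:small}. Let $n\ge5$, and suppose that $A$ is completely positive with $G(A)=G$ and $\cpr(A)>\beta(G)$.

Choose one piece as the \emph{root}, taking an odd piece if there is one. For a separating triangle $\Delta$, let $I_\Delta$ be the set of vertices strictly on the side of $\Delta$ away from the root, and let $m_\Delta=|I_\Delta|$. The graph $G-I_\Delta$ is maximal planar and contains the root. By induction and Proposition \ref{pro:sub}, in any cp-decomposition of $A$ the vectors that do not meet $I_\Delta$ can be replaced by at most $\beta(G-I_\Delta)\le\beta(G)-2m_\Delta$ vectors. Therefore
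\begin{equation}\label{eq:many}
\text{every cp-decomposition of $A$ has at least $2m_\Delta+1$ vectors meeting $I_\Delta$.}
\end{equation}

\noindent{\bf Step 1: if $I_\Delta$ is minimal under inclusion, then $m_\Delta=1$.}
In this case $\Delta\cup I_\Delta$ spans a piece. Suppose it is not $K_4$, and apply Lemma \ref{lem:piece} to the sum of the terms of a cp-decomposition of $A$ whose vectors meet $I_\Delta$. If the piece is even, we get a contradiction to (\ref{eq:many}). If it is odd, then the root is odd too, so $\beta(G-I_\Delta)=\beta(G)-2m_\Delta-1$. This gives $\cpr(A)\le\beta(G)$, again a contradiction.

\medskip
Delete from $G$ all vertices $v$ such that $I_\Delta=\{v\}$ for some $\Delta$. No two of them are adjacent, because they have degree $3$ and the vertices of a separating triangle have larger degree. What remains is a triangulation $P$ of the sphere, and we regard the $q$ deleted vertices as the apexes of capped faces of $P$. The number of uncapped faces is $f=2(n-q)-4-q$, so $3q+f=2n-4$. We will show that $A$ belongs to the cone $\cC$ of $P$. It is then reduced, by (\ref{eq:many}), and Lemma \ref{lem:closed} gives the contradiction $\cpr(A)\le2n-4\le\beta(G)$.

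The separating triangles of $P$ are those of $G$ with $m_\Delta\ge2$. List them as $\Delta_1,\dots,\Delta_\ell$ in nondecreasing order of $m_\Delta$. Call a clique of $P$ \emph{$r$-admissible} if it contains no edge of a capped face and none of $\Delta_1,\dots,\Delta_r$. Let $\cK_r$ be the sum of the cones $\cp(\sigma)$ over all caps and all $r$-admissible cliques. Each $4$-clique contains a separating triangle of $G$, so $\cK_\ell=\cC$.

\medskip\noindent{\bf Step 2: $A\in\cK_0$.}
Write $A=N+\sum_FY_F$, where $F$ runs over the capped faces, $Y_F\in\cp(F\cup\{v_F\})$, and $N\in\cp(V(P))$. Choose this representation so that the sum of the off-diagonal entries of $N$ is minimal. Suppose that $N_{ij}>0$ for an edge $ij$ of a capped face $F$. By (\ref{eq:many}), Lemma \ref{lem:cap} and Observation \ref{ob:range}, $Y_F-\vy\vy^T$ is completely positive for arbitrarily small vectors $\vy$ with support $ij$ and $y_iy_j<0$. By (\ref{eq:par}), so is $N+\vy\vy^T$. This contradicts the choice of $N$. Hence $A\in\cK_0$.

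\medskip\noindent{\bf Step 3: if $A\in\cK_{r-1}$, then $A\in\cK_r$.}
Let $\Delta=\Delta_r$. We may assume that $\Delta$ contains no edge of a capped face, since otherwise $\cK_r=\cK_{r-1}$. Let $P'$ be the triangulation of the sphere formed by $\Delta$ and the faces of $P$ on the side of $I_\Delta$, with their caps. By Step 1 it has $q'\ge1$ caps. Make $\Delta$ a hole of $P'$, and denote the resulting cone by $\cC'_\Delta$. Then $\cC'_\Delta\subseteq\cK_r$.

The subgraph of $G$ induced on $\Delta\cup I_\Delta$ is maximal planar with at least five vertices. Its separating triangles are capped faces or are among $\Delta_1,\dots,\Delta_{r-1}$, and each of its $4$-cliques contains one of them. So an $(r-1)$-admissible clique that intersects $I_\Delta$ is a free vertex, edge or face of $P'$. In particular, it does not contain $\Delta$.

Let $\mathcal N$ be the sum of the cones $\cp(\sigma)$ over the $(r-1)$-admissible cliques $\sigma\supseteq\Delta$. Write $A=N+A_1$ with $N\in\mathcal N$ and $A_1\in\cK_r$, so that the sum of the off-diagonal entries of $N$ is minimal. Take a cp-decomposition of $A_1$ according to the definition of $\cK_r$, and let $Y$ be the sum of the terms whose vectors meet $I_\Delta$. By the last paragraph, $Y\in\cC'_\Delta$, and $A-Y$ is completely positive with zero rows at $I_\Delta$.

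In the sum of the three cones $\cp(e)$, $e$ an edge of $\Delta$, choose $Z$ of maximum trace such that $Y'=Y-Z\in\cC'_\Delta$. Then $\Delta$ contains no set which is active for $Y'$. By (\ref{eq:many}), $Y'$ is reduced and $\cpr(Y')\ge2m_\Delta+1$. If $\cF$ is the set of uncapped faces of $P'$ other than $\Delta$, then $3q'+|\cF|=2m_\Delta+1$. So by Lemma \ref{lem:count} all faces in $\cF$ are saturated for $Y'$.

Let $ij$ be an edge of $\Delta$. If it were stiff, Lemma \ref{lem:local}(d) would show, face by face, that every face of $P'$ other than $\Delta$ has only stiff edges. This is impossible, since the edges of a capped face are not free. As $ij$ is free, some nonzero removable vector $\vy$ is supported in it. Neither $\vy$ nor $-\vy$ is nonnegative, so $y_iy_j<0$. Scaling $\vy$ down, we have $Y'-\vy\vy^T\in\cC'_\Delta$, and hence $A_1-\vy\vy^T\in\cK_r$.

Take a cp-decomposition of $N$ according to the definition of $\mathcal N$. If the support of one of its vectors contained $\Delta$, then by (\ref{eq:par}) we would have $N+\vy\vy^T\in\mathcal N$ for small $\vy$. This contradicts the choice of $N$. So all these supports are $r$-admissible, and $A\in\cK_r$.

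\medskip
By Steps 2 and 3, $A\in\cK_\ell=\cC$, as required.\hfill$\square$

\bigskip
\noindent\emph{Proof of Theorem \ref{thm:max}.}
Every planar graph on $n\ge4$ vertices is a spanning subgraph of a maximal planar graph. For $n\le6$ the result follows from Proposition \ref{pro:sub}, Theorem \ref{thm:formula} and (\ref{eq:nu}). For $n\ge7$ they give the upper bound
\[2n-5+\left\lfloor\frac{n-3}4\right\rfloor=\left\lfloor\frac{9n-23}4\right\rfloor .\]
To attain it we need a $K_4$-free maximal planar graph for which (\ref{eq:nu}) is an equality.

The \emph{bipyramid} over a cycle is obtained by adding two nonadjacent vertices, its poles, each joined to the whole cycle. The bipyramids over the $5$-cycle and the $7$-cycle are odd pieces on $7$ and $9$ vertices. In either of them, subdivide an edge at one pole, and join the new vertex to the third vertices of the two faces at that edge. All triangles are still faces, and the other pole keeps its odd degree. This gives odd pieces on $8$ and $10$ vertices.

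Write $n=k+4j$ with $7\le k\le10$. Start with an odd piece on $k$ vertices, and glue on $j$ pentagonal bipyramids one after another, each along a face. The resulting graph $G$ is maximal planar and $K_4$-free, has $n$ vertices, and has $\nu(G)=j+1=\lfloor(n-3)/4\rfloor$.\hfill$\square$

\bigskip
For example, let $G$ consist of two pentagonal bipyramids with a common face. It has $11$ vertices and $19$ triangles. By the proof of Lemma \ref{lem:lower}, the $19$ matrices $\one_F\one_F^T$ are linearly independent, and their sum has cp-rank $19$, whereas $\tf(G)=18$. No maximal planar graph on fewer vertices has $\cpr(G)>\tf(G)$.

Theorem \ref{thm:formula} does not determine $\cpr(G)$ when $G$ contains $K_4$ and has at least two odd pieces. For all other maximal planar graphs it settles the question of \cite{S1}.

\begin{corollary}
Let $G$ be a maximal planar graph on at least four vertices. If $\nu(G)\le1$, then $\cpr(G)=\tf(G)$. In particular, this holds if $G$ is $4$-connected, if $G$ is $3$-colourable, or if all its pieces are $K_4$. If $G$ is $K_4$-free and $\nu(G)\ge2$, then $\cpr(G)=\tf(G)+\nu(G)-1$.
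\end{corollary}

\end{document}
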